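\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{On Smoothness of the Partition and the Convergence Rate of Sliding Window Lempel-Ziv Algorithm for Irrational Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sequences generated by a typical irrational rotation, Jain and Bansal obtained a compression ratio $O(n^{-a}\log n)$, for every $a<1$, under the Sliding Window Lempel-Ziv (SWLZ) algorithm and its Fixed Shift variant (FSLZ) with window size $n$. They asked for which rotations and partitions the convergence is uniform. We prove a converse. Let the partition be $\{E,E^c\}$ and let $s(E)$ be the $L^1$ H\"older exponent of the indicator of $E$. If the above ratio is achieved with $\frac12<a\le1$ on a set of angles of positive measure, then $s(E)\ge2-\frac1a$. For FSLZ this holds for every nontrivial measurable $E$. For SWLZ we assume $s(E)>0$, and we show that the bound is best possible. It follows that, among sets with $s(E)>0$, SWLZ achieves every $a<1$ on a set of angles of positive measure exactly when $s(E)=1$, and achieves $a=1$ exactly when $E$ is a finite union of arcs up to a null set. In both cases the rate is uniform in the angle.
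\end{abstract}

\section{Introduction}
Wyner and Ziv~\cite{WZ} proved that the Sliding Window Lempel-Ziv (SWLZ) algorithm compresses every stationary ergodic source to its entropy as the window grows. Its behavior is governed by return times, whose growth was determined by Ornstein and Weiss~\cite{OW}. Jacob and Bansal~\cite{JaB} studied almost sure optimality of SWLZ and of a Fixed Shift variant (FSLZ). Lastras-Monta\~no~\cite{LM} bounded the speed of convergence for Markov sources.

Jain and Bansal~\cite{JB} took up the zero entropy case. For sequences generated by an irrational rotation and a partition $\{E,E^c\}$ of the circle, they obtained a compression ratio
\begin{equation}\label{rate}
O(n^{-a}\log n)
\end{equation}
for every $a<1$, where $n$ is the window size. In~\cite{JB2} the exponent is allowed to tend to $1$ with $n$. Both papers rely on a theorem of Kim and Park~\cite{KP}, which concerns a partition into arcs, and~\cite{JB} ends by asking for the class of rotations and partitions for which the convergence is uniform. Recently Wu~\cite{Wu} derived rates for Lempel-Ziv parsings from bounds on the number of distinct blocks. That the partition matters is known from Blume~\cite{Blume}: in an aperiodic system, a suitable partition makes the block entropy outgrow any prescribed sublinear sequence. We know of no earlier result that deduces regularity of the partition from a compression rate.

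In this paper we prove such a result, in terms of the $L^1$ H\"older exponent $s(E)\in[0,1]$. Suppose that (\ref{rate}) holds with $\frac12<a\le1$ on a set of angles of positive measure. We show that
$$s(E)\ge 2-1/a.$$
For FSLZ no regularity is assumed (Result 1). For SWLZ we assume $s(E)>0$ (Result 3), which holds, for example, whenever the boundary of $E$ has upper box dimension below $1$. In the other direction, SWLZ achieves every $a<s(E)$ uniformly in the angle (Result 2). So for $s=s(E)>0$ and almost every angle, the best SWLZ exponent lies between $s$ and $1/(2-s)$. We show that every value in $[s,1/(2-s))$ occurs (Result 4). Among partitions with $s(E)>0$, this identifies those for which SWLZ has the rate of~\cite{JB} uniformly in the angle, and those for which it can be improved to $a=1$ (Corollary 1).

The statements are modeled on the direct and inverse theorems of approximation theory. The proof uses the pairwise independence of a random arithmetic progression, as in two-point sampling~\cite{CG}, and a variance estimate with greatest common divisors of a kind standard in metric number theory.

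Section II defines $s(E)$ and gives two examples. Section III proves the main theorem on return times. Section IV applies it to FSLZ and SWLZ in subsections A and B, and establishes sharpness in subsection C. Section V concludes.

\section{Motivation}
Let $\mu$ be Lebesgue measure on $\mathbb T=\mathbb R/\mathbb Z$ and let $\|t\|$ be the distance from $t$ to the nearest integer. Throughout, $E$ is measurable with $0<\mu(E)<1$, and $\log$ is to base $2$. We write $f\asymp g$ if $f/g$ lies between two positive constants. Put
$$D_t=E\,\triangle\,(E-t),\qquad d(t)=\mu(D_t),$$
$$\omega(h)=\max_{\|t\|\le h}d(t),\quad s(E)=\sup\{s:\omega(h)=O(h^s)\}.$$
The function $d$ is continuous, even, subadditive and not identically zero. Hence $\omega(h)\ge ch$ for $h\le1$, and $s(E)\le1$. Also, $\omega(h)=O(h)$ holds exactly when $1_E$ agrees almost everywhere with a function of bounded variation, i.e., when $E$ is a finite union of arcs up to a null set.

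Under rotation by $\theta$, an encoder that copies from $u$ symbols back meets a mismatch with frequency $d(u\theta)$. Some $u\le n$ has $\|u\theta\|\le1/n$, so for an arc there are $O(1/n)$ phrases per symbol.

Now fix $0<\sigma<1$, let $b_l=\frac1{10}l^{-\sigma/(1-\sigma)}$, and consider
\begin{equation}\label{chirp}
E_0=\bigcup_{l\ge1}[b_{2l},b_{2l-1}).
\end{equation}
For small $t>0$, the number of gaps $b_l-b_{l+1}$ longer than $t$ is of order $t^{\sigma-1}$. Each contributes an arc of length $t$ to $D_t$, and the rest of $D_t$ lies in an arc of length $O(t^\sigma)$. So $d(t)\asymp\|t\|^\sigma$ near $0$, and the same argument gives only $O(n^{-\sigma})$ phrases per symbol.

A rough set can nevertheless be compressed faster than its smoothness suggests. If $E$ contains a fine comb of equally spaced teeth, then $d(t)$ is small not only for tiny $t$, but also when $t$ is close to a small multiple of the tooth spacing. Moreover, the encoder may change its offset from phrase to phrase. The problem is to bound what can be gained in these ways.

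\section{Return Times and Smoothness}
The source is $x_l=1_E(z+l\theta)$, $l\in\mathbb Z$. We call $x_1^L$ the $L$-name of $z$, and its return time is
$$R_L=\min\{u\ge1:x_1^L=x_{1-u}^{L-u}\}.$$
We write $P_\theta$ for probability when $\theta$ is a fixed irrational and $z$ is uniform, and $P$ when $(\theta,z)$ is uniform on $\mathbb T^2$. Define
$$V(r)=\mu\{t:d(t)\le r\},\quad V_j=V(2^{-j}),\quad g_j=2^{-j}/V_j.$$
By continuity of $d$, we have $V(r)>0$ for $r>0$.

\medskip\noindent\textbf{Critical Observation 1:}
\begin{enumerate}
\item[(a)] $g_j$ is nondecreasing for large $j$.
\item[(b)] $g_j\ge c\,2^j\omega(2^{-j})$ for all $j\ge-1$, with $c=c(E)>0$.
\item[(c)] If $0<s<s(E)$, then $g_j=O(2^{j(1/s-1)})$.
\end{enumerate}
\textbf{Proof:} Let $S_r=\{t:d(t)\le r\}$. Raikov's inequality~\cite{Raikov} states that $\mu(S+S)\ge\min\{1,2\mu(S)\}$ for compact $S\subset\mathbb T$. Since $S_r+S_r\subset S_{2r}$, and $V_j<1$ for large $j$, we get $V_j\ge2V_{j+1}$. This is (a).

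For (b), let $r=2^{-j}$ and fix $k\ne0$ with $\widehat{1_E}(k)\ne0$. The inequality $|\widehat{1_E}(k)|\,|e^{2\pi\mathrm{i}kt}-1|\le d(t)$ shows that $\|kt\|\le Cr$ on $S_r$. For each integer $0\le m\le\omega(r)/(3r)$, choose $t_m\in[0,r]$ with $d(t_m)=3mr$. On $t_m+S_r$ we have $|d-3mr|\le r$, so these sets are disjoint. All of them lie in $\{t:\|kt\|\le(C+|k|)r\}$. Therefore
$$V(r)\,\frac{\omega(r)}{3r}\le2(C+|k|)r,$$
which is (b). Under the hypothesis of (c), $S_r$ contains an arc of length $cr^{1/s}$, and (c) follows. \hfill$\square$

\medskip
Let $H(z,y)$ be the fraction of the $L$ positions at which the $L$-names of $z$ and $y$ differ. Then
$$H(z,z+t)=\frac1L\sum_{l=1}^L1_{D_t}(z+l\theta).$$
Under $P$ the points $z+l\theta$ are uniform and pairwise independent. So for each fixed $t$ and $\xi>0$,
\begin{equation}\label{cheb}
P\{|H(z,z+t)-d(t)|\ge\xi\}\le\frac{d(t)}{L\xi^2}.
\end{equation}
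The next observation applies to a shift that is chosen after seeing $(\theta,z)$, as the shift of an encoder is.

\medskip\noindent\textbf{Critical Observation 2:} Let $z'$ be a random point with the same $L$-name as $z$, such that $(\theta,z')$ is also uniform on $\mathbb T^2$. Then for $i\ge1$,
\begin{equation}\label{A}
P\{2^{-i}<d(z'-z)\le2^{1-i}\}\le2^{15}\,\frac{2^i}{L}\,\frac{g_{i+3}}{g_{i-2}}.
\end{equation}
\textbf{Proof:} Let $r=2^{-i}$. Call $t$ \emph{misleading} for $(\theta,z)$ if $d(t)\le4r$ and $|H(z,z+t)-d(t)|>r/8$. By (\ref{cheb}), the set of misleading $t$ has expected measure at most $256V_{i-2}/(Lr)$. Call $(\theta,z)$ \emph{bad} if this measure is at least $V_{i+3}/2$. By Markov's inequality, this has probability at most
$$\frac{512\,V_{i-2}}{Lr\,V_{i+3}}=2^{14}\,\frac{2^i}{L}\,\frac{g_{i+3}}{g_{i-2}}.$$

Suppose that $r<d(z'-z)\le2r$ and that neither $(\theta,z)$ nor $(\theta,z')$ is bad. The set $S_{r/8}$ has measure $V_{i+3}$. So it contains a point $v$ such that $v$ is not misleading for $(\theta,z')$ and $z'-z+v$ is not misleading for $(\theta,z)$. Then
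$$H(z',z'+v)\le r/4,\qquad H(z,z'+v)>3r/4.$$
This is impossible, since $z$ and $z'$ have the same name. Thus one of the two pairs is bad, and (\ref{A}) follows. \hfill$\square$

\medskip
We may take $z'=z-R_L\theta$. Indeed, for fixed $\theta$, on the set of points with a given $L$-name this is the first return map of the inverse rotation, so it preserves $\mu$. Also, since $u\theta$ is uniform for each $u\ge1$,
\begin{equation}\label{near}
P\{R_L\le n,\ d(R_L\theta)\le2^{-m}\}\le nV_m.
\end{equation}
Hence for all $L,n,m\ge1$,
\begin{equation}\label{basic}
P\{R_L\le n\}\le\frac{2^{15}}L\sum_{i=1}^m2^i\frac{g_{i+3}}{g_{i-2}}+nV_m.
\end{equation}

\noindent\textbf{Theorem 1:} Let $\frac12<a\le1$, $K\ge1$ and $n_L=\lceil KL^{1/a}\rceil$. Assume one of the following.
\begin{enumerate}
\item[(i)] $s(E)>0$ and $\liminf_{L\to\infty}P\{R_L\le n_L\}>0$.
\item[(ii)] There are a set $\Theta$ of positive measure and an integer $L_1$ such that, for $\theta\in\Theta$ and $L\ge L_1$, every word of length $L$ has $P_\theta$-probability either $0$ or at least $1/n_L$.
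\end{enumerate}
Then $\omega(h)=O(h^{2-1/a})$.

\medskip\noindent\textbf{Proof of Theorem 1:} Write $n=n_L$.

\emph{Step 1: $g_j$ grows at most exponentially.} Under (i) this is Critical Observation 1(c). Assume (ii). Fix $\epsilon>0$ with $2-4\epsilon>1/a$, and put $r=L^{-\epsilon}$ and $M=\lfloor L^{1-2\epsilon}\rfloor$. It suffices to show that $V(r)>1/L$ for all large $L$.

If $V(r)\le1/L$, we can choose $y_1,\dots,y_M$ greedily so that $d(y_p-y_{p'})>r$ for $p\ne p'$. Choose also $t_1,\dots,t_M$ with $d(t_q)=qr/(8M)$. Then $d(t_q-t_{q'})\ge|q-q'|r/(8M)$. Call the pair $(p,q)$ \emph{good} if
\begin{itemize}
\item $H(z+y_p,z+y_{p'})>r/2$ for all $p'\ne p$,
\item $H(z+y_p,z+y_p+t_q)\le r/4$, and
\item $H(z+y_p+t_q,z+y_p+t_{q'})>0$ for all $q'\ne q$.
\end{itemize}
By (\ref{cheb}), a given pair fails to be good with probability at most
$$\frac{4M+8+16M(1+\ln M)}{Lr}=o(1).$$
So with probability $1-o(1)$ at least half of the pairs are good. The points $z+y_p+t_q$ of distinct good pairs have distinct names, by the third condition when $p$ is the same and by the triangle inequality otherwise. Almost surely all these names have positive $P_\theta$-probability. But for $\theta\in\Theta$ there are at most $n$ such words, and $n<M^2/2$ for large $L$. This is a contradiction.

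\emph{Step 2: Two further estimates.} Under (i), let $z'=z-R_L\theta$ and $\mathcal A=\{R_L\le n\}$. Under (ii), let $z'$ be uniform among the points with the same $L$-name as $z$, and let $\mathcal A=\{\theta\in\Theta\}$. In both cases (\ref{A}) applies, and $P(\mathcal A)\ge\eta$ for some $\eta>0$ and all large $L$. Put $\tau=z'-z$ and
$$\pi_i=P\big(\mathcal A\cap\{2^{-i}<d(\tau)\le2^{1-i}\}\big).$$
We claim that for large $L$,
\begin{equation}\label{C}
P\big(\mathcal A\cap\{d(\tau)\le2^{-m}\}\big)\le nV_m,
\end{equation}
and that, if $a<1$,
\begin{equation}\label{B}
\pi_i\le\frac{8n}{Lg_{i-1}}\quad\text{whenever }2^i\le L.
\end{equation}

Under (ii), the density of $(\theta,z,\tau)$ on $\mathcal A$ is at most $n$, and it vanishes unless $H(z,z+\tau)=0$. This gives (\ref{C}). With (\ref{cheb}) it also gives $\pi_i\le nV_{i-1}2^i/L$, and so (\ref{B}).

Under (i), (\ref{C}) is (\ref{near}). For (\ref{B}) we must allow for the dependence of the shift on $\theta$. Fix $u\le n$ and condition on $t=-u\theta$, where $2^{-i}<d(t)\le2^{1-i}$. Then $\theta$ is uniform on a coset of $\frac1u\mathbb Z/\mathbb Z$, and $z$ is uniform and independent of $\theta$. So $H(z,z+t)$ still has mean $d(t)$. If $c_k$ are the Fourier coefficients of $1_{D_t}$, its variance is
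$$v_u(t)=\sum_{k\ne0}|c_k|^2\;\mathbb E\Big|\frac1L\sum_{l=1}^Le^{2\pi\mathrm{i}kl\theta}\Big|^2.$$
The mean of $e^{2\pi\mathrm{i}k(l-l')\theta}$ on the coset vanishes unless $u$ divides $k(l-l')$. Hence the expectation above is at most
$$\min\{1,\ 1/L+\gcd(u,k)/u\}.$$

Since $s(E)>0$, there is a fixed power $J$ of $L$ with $\omega(1/J)\le L^{-2}$ for large $L$. By Parseval's identity,
$$\sum_k|c_k|^2(2-2\cos2\pi ky)=\mu\big(D_t\triangle(D_t-y)\big)\le2d(y).$$
Averaging over $0\le y\le1/J$ gives $\sum_{|k|>J}|c_k|^2\le2L^{-2}$. For $0<|k|\le J$, the sum $\sum_{u\le n}\gcd(u,k)/u$ is at most $1+\ln n$ times the number of positive divisors of $k$. That number is $O_\epsilon(|k|^\epsilon)$ for every $\epsilon>0$~\cite{HW}, so the sum is $L^{o(1)}$. We have $\sum_k|c_k|^2=d(t)>1/L$ and $n/L\ge L^{1/a-1}$. Therefore, for large $L$,
$$\sum_{u\le n}v_u(t)\le\frac{n\,d(t)}L+L^{o(1)}d(t)+\frac{2n}{L^2}\le\frac{4n\,d(t)}L.$$
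Given $t$, the event $R_L=u$ requires $H(z,z+t)=0$, and so has probability at most $v_u(t)/d(t)^2$. For every $u$ the variable $t$ is uniform. Integrating over $t$ and summing over $u$ gives $\pi_i\le V_{i-1}\cdot4n2^i/L$, which is (\ref{B}).

\emph{Step 3: The case $a<1$.} By Step 1 we can fix $Q\ge8$ with $g_j=o(Q^{j/3})$. Let $k$ be large and put $\delta=\omega(2^{-k})$. Let $j$ be the first of $k,k+3,k+6,\dots$ such that
$$g_{j+3}\le Qg_j.$$
It exists by the choice of $Q$. There is $c_0>0$, depending only on $E$, such that
\begin{equation}\label{low}
g_i\ge c_0\,\delta\,2^i\qquad(-1\le i\le j).
\end{equation}
For $i\le k$ this follows from Critical Observation 1(b). For $k\le i\le j$, monotonicity and the choice of $j$ give $g_i\ge2^{i-k-2}g_k$.

Call $i$ \emph{flat} if $g_{i+3}\le2g_{i-2}$, and \emph{steep} otherwise. If $i<i'$ are large, steep and congruent modulo $5$, then $g_{i'-2}\ge g_{i+3}$. So $g_{i'-2}\ge2g_{i-2}$ and $g_{i'+3}\ge2g_{i+3}$. Summing a geometric series in each residue class gives
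\begin{equation}\label{geo}
\sum_{\substack{i\le j\\ \text{steep}}}g_{i+3}\le Cg_{j+3},\qquad
\sum_{\substack{i>j\\ \text{steep}}}\frac1{g_{i-1}}\le\frac C{g_j}.
\end{equation}

Let $m$ be the largest integer with $2^m\le g_j/(c_0\delta)$. By (\ref{low}), $m\ge j$. Take $L=B2^m$, where $B$ is a positive integer to be chosen. In the following four bounds, $C$ depends on neither $B$ nor $k$.
\begin{itemize}
\item By (\ref{A}), the $\pi_i$ with $i\le m$ flat sum to at most $C2^m/L=C/B$.
\item By (\ref{A}), (\ref{low}) and (\ref{geo}), the $\pi_i$ with $i\le j$ steep sum to $O(g_{j+3}/(L\delta))$, which is at most $C/B$.
\item By (\ref{B}) and (\ref{geo}), the $\pi_i$ with $j<i\le m$ steep sum to at most $Cn/(Lg_j)$.
\item By (\ref{C}), the rest of $\mathcal A$ has probability at most $n2^{-m}/g_m\le Bn/(Lg_j)$.
\end{itemize}
Thus
$$\eta\le\frac{2C}B+\frac{(C+B)\,n}{Lg_j}.$$
Fix $B\ge4C/\eta$ and put $\lambda=1/a-1\in(0,1)$. We obtain
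$$g_j=O(n/L)=O(L^\lambda)=O\big((g_j/\delta)^\lambda\big).$$
So $\delta^\lambda g_j^{1-\lambda}$ is bounded independently of $k$. Since $g_j\ge c_0\delta2^k$, this gives $\omega(2^{-k})=\delta=O(2^{-k(1-\lambda)})$. As $1-\lambda=2-1/a$ and $\omega$ is monotone, the theorem follows for $a<1$.

\emph{Step 4: The case $a=1$.} Both hypotheses remain true when $a$ is decreased, so Step 3 gives $s(E)=1$. By Critical Observation 1(c), $2^{-i/2}g_i\to0$. Hence there are infinitely many $m$ such that the minimum of $2^{-i/2}g_i$ over $-1\le i\le m+3$ is attained at $i=m+3$. For large such $m$ and $1\le i\le m$,
$$g_{i+3}/g_{i-2}=O(g_{m+3}/g_{i-2})=O(2^{(m-i)/2}).$$
With $L=B2^m$, (\ref{A}) and (\ref{C}) give $\eta\le C/B+2KB/g_m$. Fixing $B\ge2C/\eta$ shows that $g_m$ is bounded along these $m$. By Critical Observation 1(a) the whole sequence is bounded, and by 1(b) we get $\omega(h)=O(h)$. \hfill$\square$

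\section{Convergence Rate of the Compression Ratio}
We use the two algorithms as described in~\cite{JB}, with a binary alphabet. As there, the length of the input tends to infinity first, so the uncompressed initial window contributes nothing. A block \emph{has a match} if a copy of it starts between $1$ and $n$ positions earlier. When (\ref{rate}) is assumed on a set of angles, its implied constant may depend on the angle.

\subsection{Fixed Shift Variant of SWLZ Algorithm (FSLZ)}
FSLZ cuts the input into blocks of a fixed length $L_o$. It spends one flag bit on each block, followed by $\lceil\log n\rceil$ bits if the block has a match and by $L_o$ bits if not. Rotation by $L_o\theta$ is ergodic, so the compression ratio is almost surely
\begin{equation}\label{fs}
\frac{1+(1-p)\lceil\log n\rceil}{L_o}+p,\qquad p=P_\theta\{R_{L_o}>n\}.
\end{equation}
Let $R_{FSLZ}(\theta,n)$ be the infimum of (\ref{fs}) over $L_o$. Our converse thus covers every choice of the match length, even one that depends on $\theta$ and $E$.

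Suppose that $R_{FSLZ}$ satisfies (\ref{rate}), with $\frac12<a\le1$, on a set of angles of positive measure. Then there are $K\ge1$ and a set $\Theta$ of positive measure such that
$$R_{FSLZ}(\theta,n)<Kn^{-a}\log n\qquad(\theta\in\Theta,\ n\ge2).$$
Fix $\theta\in\Theta$. By (\ref{fs}), for every $n$ beyond a threshold depending only on $K$ and $a$, there is an $L_o$ with
$$p\le Kn^{-a}\log n,\qquad L_o\ge n^a/(2K).$$

Let $L$ be large, let $w$ be a word of length $L$ and positive probability, and put
$$\phi(n)=P_\theta\{x_1^L=w,\ R_L>n\},\quad n_0=\lceil(4KL)^{1/a}\rceil.$$
Take $n\ge n_0$. For each integer $0\le l\le n^a/(4K)$, consider the event that $w$ starts at position $l+1$ and at none of the $n$ preceding positions. Each of these events has probability $\phi(n)$. They are disjoint, because two values of $l$ differ by at most $n$. Each implies $R_{L_o}>n$, because $l+L\le L_o$. Therefore
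$$\phi(n)\le4K^2n^{-2a}\log n\qquad(n\ge n_0),$$
and this is summable since $a>\frac12$.

Kac's lemma~\cite{Kac} states that, in an ergodic system, the integral of the return time over a set of positive measure is $1$. Hence
$$1=\sum_{n\ge0}\phi(n)\le n_0P_\theta\{x_1^L=w\}+o(1)$$
as $L\to\infty$, uniformly in $w$ and $\theta\in\Theta$. So $w$ has probability at least $1/(2n_0)$. This is hypothesis (ii) of Theorem 1 with a larger $K$, and we have proved the following.

\medskip\noindent\textbf{Result 1:} Let $E$ be any measurable set with $0<\mu(E)<1$, and let $\frac12<a\le1$. If $R_{FSLZ}(\theta,n)=O(n^{-a}\log n)$ on a set of angles of positive measure, then $\omega(h)=O(h^{2-1/a})$.

\subsection{The Sliding Window Lempel-Ziv Algorithm}
SWLZ takes as its next phrase the longest block that has a match, or a single symbol if there is none. A phrase of length $\ell$ costs
$$1+\min\{\lceil\log n\rceil+\gamma\log(\ell+1),\ \ell\}$$
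bits, where $\gamma$ is the constant of the integer code. Let $R_{SWLZ}(\theta,n)$ be the mean over $z$ of the upper limit of the number of bits per symbol. The bounds (\ref{up}) and (\ref{down}) below hold for almost every $z$, for both the upper and the lower limit.

We begin with the upper bound. Suppose that $V(r)\ge1/n$. Two of the $n+1$ sets $u\theta+S_r$, $0\le u\le n$, must intersect, so $d(u\theta)\le2r$ for some $1\le u\le n$. By the ergodic theorem, the positions $l$ with $x_l\ne x_{l-u}$ have frequency at most $2r$. Every phrase except the last, when extended by one symbol, contains such a position, since otherwise a longer match would exist. So there are asymptotically at most $4r$ phrases per symbol. By concavity of the logarithm,
\begin{equation}\label{up}
R_{SWLZ}(\theta,n)\le4r\Big(2+\log n+\gamma\log\Big(1+\frac1{4r}\Big)\Big).
\end{equation}
We may always take $r=\omega(1/n)$, which is at least $c/n$. This gives the following.

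\medskip\noindent\textbf{Result 2:} For every measurable $E$ with $0<\mu(E)<1$,
$$\sup_\theta R_{SWLZ}(\theta,n)=O\big(\omega(1/n)\log n\big).$$

For the lower bound, let $L\ge\max\{2,\log n\}$. A block of length $L$ without a match cannot lie inside one phrase. So a phrase of length $\ell$ contains the starting positions of at most $\min\{\ell,L\}$ such blocks. The cost of this phrase is at least
$$\min\{\ell,\log n\}\ge\min\{\ell,L\}\,\frac{\log n}L.$$
Summing over the phrases and applying the ergodic theorem,
\begin{equation}\label{down}
R_{SWLZ}(\theta,n)\ge\frac{\log n}L\,P_\theta\{R_L>n\}.
\end{equation}

Suppose that $R_{SWLZ}$ satisfies (\ref{rate}) on a set of angles of positive measure. As before, one constant $K\ge1$ serves for all $n\ge2$ on a set $\Theta$ of positive measure. For large $L$ and $n=\lceil(2KL)^{1/a}\rceil$, (\ref{down}) gives $P_\theta\{R_L>n\}\le\frac12$ on $\Theta$. So $P\{R_L\le n\}\ge\mu(\Theta)/2$, and Theorem 1 with hypothesis (i) yields the following.

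\medskip\noindent\textbf{Result 3:} Let $s(E)>0$ and $\frac12<a\le1$. If $R_{SWLZ}(\theta,n)=O(n^{-a}\log n)$ on a set of angles of positive measure, then $\omega(h)=O(h^{2-1/a})$.

\medskip
Results 2 and 3 meet as $a\to1$, and give a characterization.

\medskip\noindent\textbf{Corollary 1:} If $s(E)>0$, the following are equivalent.
\begin{enumerate}
\item For every $a<1$, SWLZ satisfies (\ref{rate}) on a set of angles of positive measure.
\item For every $a<1$, SWLZ satisfies (\ref{rate}) uniformly over all irrational angles.
\item $s(E)=1$.
\end{enumerate}
The same equivalence holds with $a=1$ in the first two conditions, if the third is replaced by the condition that $E$ is a finite union of arcs up to a null set.

\subsection{Sharpness for the SWLZ Algorithm}
\noindent\textbf{Result 4:} Let $0<s<1$ and $s\le a<1/(2-s)$. There is a countable union of arcs $E$ with $s(E)=s$ such that
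$$\sup_\theta R_{SWLZ}(\theta,n)=O(n^{-a}\log n),$$
while for almost every $\theta$,
$$\limsup_{n\to\infty}\frac{n^a}{\log n}\,R_{SWLZ}(\theta,n)>0.$$

In particular, the exponent $2-1/a$ in Result 3 cannot be increased. For $a\le\frac12$, the rate (\ref{rate}) is compatible with arbitrarily small $s(E)>0$.

\medskip\noindent\textbf{Proof of Result 4:} We add a sequence of combs to the set (\ref{chirp}). Define $\sigma$ by
$$\frac1a=1+\frac{1-s}\sigma.$$
Then $s\le\sigma<1$ and $1/\sigma\le1/a\le1+1/\sigma$. For integers $N_k$, put $M_k=\lceil N_k^{1-s}\rceil$ and $\delta_k=M_k/N_k\asymp N_k^{-s}$. Let $N_k$ grow so fast that $\sum_k\delta_k\le\frac1{20}$ and
$$M_{k+1}\ge2M_k,\quad\delta_{k+1}\le\frac1{2N_k},\quad M_k\delta_{k+1}^{1/\sigma-1}\le1.$$
Take disjoint arcs $I_k\subset[\frac15,\frac14]$ of lengths $\delta_k$. Cut $I_k$ into $M_k$ arcs of length $1/N_k$, and let $E_k$ be the union of their left halves. Let $E=\bigcup_{k\ge0}E_k$, with $E_0$ given by (\ref{chirp}).

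We first show that
\begin{equation}\label{metric}
d(t)\asymp\max\Big\{\|t\|^\sigma,\ \max_k\delta_k\|N_kt\|\Big\}.
\end{equation}
The computation in Section II gives $d(t)\ge c\|t\|^\sigma$ near $0$. Since $E\subset[0,\frac14]$, no nonzero translation preserves $E$, so by continuity this bound holds on all of $\mathbb T$. The periodic extension of $E_k$ differs from its translate by $t$ on a subset of $I_k$ of measure $2\delta_k\|N_kt\|$. Hence $d(t)\ge2\delta_k\|N_kt\|-\|t\|$, and the lower bound in (\ref{metric}) follows. For the same reason,
$$d(t)\le C\|t\|^\sigma+2\sum_k\min\{\|t\|,\delta_k\}+2\sum_k\delta_k\|N_kt\|.$$
The first sum is at most $\|t\|^\sigma\sum_k\delta_k^{1-\sigma}$. In the second, for $t\ne0$, let $k$ be the first index with $N_k\|t\|>\frac12$. The earlier terms equal $M_i\|t\|$ and at least double at each step. The later terms add up to at most $\delta_{k+1}<\|t\|$. This proves (\ref{metric}).

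Now $\delta_k\|N_kt\|\le\delta_k(N_k\|t\|)^s\le2\|t\|^s$, while $d(1/(2N_k))\ge cN_k^{-s}$. So $s(E)=s$.

Next we compute $V$. Let $\delta_{k+1}\le r\le\delta_k$. By the growth conditions, the right side of (\ref{metric}) is at most $r$ exactly when
$$\|t\|\le r^{1/\sigma}\quad\text{and}\quad\|N_kt\|\le r/\delta_k.$$
With $r_k=N_k^{-\sigma}$, the set of these $t$ has measure of order
$$W(r)=\begin{cases}r^{1+1/\sigma}/\delta_k,&r_k\le r\le\delta_k,\\ \min\{r^{1/\sigma},r/M_k\},&\delta_{k+1}\le r\le r_k.\end{cases}$$
As a function of $\log r$, $\log W$ is continuous and piecewise linear, with slopes $1+1/\sigma$, $1$ and $1/\sigma$. So $W(2r)\asymp W(r)$. It follows that $V\asymp W$ and that $g_{i+3}/g_{i-2}$ is bounded. Comparing the slopes with $1/a$ shows that on $[\delta_{k+1},\delta_k]$ the ratio $W(r)/r^{1/a}$ is least at $r_k$, where it is of order $1$. Thus, for small $r$,
\begin{equation}\label{vol}
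V(r)\ge cr^{1/a},\qquad V(r_k)\le Cr_k^{1/a}.
\end{equation}
The first inequality lets us take $r=(cn)^{-a}$ in (\ref{up}), which proves the uniform upper bound.

Finally, suppose that $R_{SWLZ}(\theta,n)=o(n^{-a}\log n)$ on a set of measure $\eta>0$. Take
$$m=\lceil\log(1/r_k)\rceil,\quad L=B2^m,\quad n=\lfloor2^{m/a}/B\rfloor.$$
By (\ref{basic}) and (\ref{vol}), $P\{R_L\le n\}\le C/B$, with $C$ independent of $B$ and $k$. Fix an integer $B\ge2C/\eta$ and let $k\to\infty$. Then $L=O(n^a)$, so (\ref{down}) gives $P_\theta\{R_L>n\}\to0$ for every $\theta$ in our set. By dominated convergence $\liminf P\{R_L\le n\}\ge\eta$, a contradiction. \hfill$\square$

\section{Conclusion}
We have shown that a compression ratio $O(n^{-a}\log n)$ with $\frac12<a\le1$, on a set of angles of positive measure, forces the partition to have $L^1$ smoothness $2-1/a$. This holds for FSLZ with any nontrivial measurable binary partition, and for SWLZ with any such partition of positive smoothness. For SWLZ, both the exponent $2-1/a$ and the threshold $\frac12$ are best possible. In particular, for almost every angle, the rates of~\cite{JB} do not extend even to the set (\ref{chirp}), whose boundary has a single accumulation point. We have not determined whether the hypothesis $s(E)>0$ can be removed from Result 3, or whether the exponent in Result 1 is best possible for FSLZ.

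\end{document}
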